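# Group Lasso Support Recovery Without Random or Well-Conditioned Supports: Matching Bounds for Every Amplitude Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the nonzero groups of a group-sparse signal from noisy measurements in a fixed dictionary. Elyaderani, Jain, Druce, Gonella and Haupt showed that the group Lasso passes the "square root" bottleneck when the support is uniformly random, which makes the active sub-dictionary well conditioned. We prove a guarantee that needs neither property. The support is arbitrary, and the active columns may be linearly dependent. The curvature of the penalty replaces the conditioning, provided that the random direction of each block is not confined to a line. Groups of size two suffice. For every profile of block norms, we give an explicit interval of regularization parameters that works on all supports of all dictionaries with a given block coherence. For spherical directions and groups of at least logarithmic size, a converse matches this interval up to absolute constants. In structural health monitoring, the result covers any spatial pattern of defects and an arbitrarily strong bulk wavefield.

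**Index Terms:** anomaly detection, block coherence, convex demixing, group Lasso, primal-dual witness, support recovery.

## I. Introduction

Suppose that a signal $\beta^*\in\mathbb R^p$ is observed through
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $\sigma\ge0$ and $X\in\mathbb R^{n\times p}$ is a fixed dictionary with unit-norm columns. The coordinates are partitioned into $G\ge2$ groups of sizes $d_1,\dots,d_G$, with corresponding blocks $\beta_g$ and $X_g$. We ask when the group Lasso [2],
$$\hat\beta\in\arg\min_\beta\ \frac12\|y-X\beta\|^2+\sum_{g=1}^G\lambda_g\|\beta_g\|,\qquad\lambda_g>0,\tag{2}$$
has exactly the group-level support $S=\{g:\beta_g^*\ne0\}$. We write $s=|S|\ge1$.

One motivation is the localization of defects from wavefield measurements [1]. There $S$ lists damaged patches and excited spatial frequencies. Damage tends to cluster and the excitation is narrowband, so a guarantee for a prescribed $S$ is more useful than one for a random $S$.

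### A. Prior Work and Our Contributions

Deterministic analyses based on the block coherence $\mu_B$ allow $s$ of order $1/\mu_B$ [3], [4]. Random supports and signs allow much larger $s$, as shown in [5], [6] and, for blocks, in [7]. The closest result to ours is the main theorem of [1]. For groups of size $d$, it gives exact recovery of a uniformly random support with $s$ up to order $1/(d\mu_B^2\log p)$. It also requires a bound involving $\|X\|$, and block norms that grow with $s$.

Other works let part of the support be deterministic [8] or sample it non-uniformly [9], [10]. Their aim is still to show that $X_S$ is well conditioned. Eldar and Rauhut [11] analyze noiseless mixed-norm minimization on a fixed support with random directions. They assume that $X_S$ is injective, and their coherence condition for arbitrary supports remains $s\lesssim1/\mu_B$. Multichannel thresholding does have average-case guarantees on arbitrary supports [12], [11]. It is a different estimator, and those guarantees restrict the size of every block relative to the weakest.

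The usefulness of second-order information about the penalty is known. Bach [13] uses it to refine asymptotic consistency conditions. Vaiter et al. [14] show that the Hessian of (2) on the active groups can be invertible when $X_S$ is not injective. Fadili, Nghia and Tran [15] characterize uniqueness by second-order conditions, and Poon and Peyré [16] prove sparsistency under a weakened injectivity condition. These criteria depend on the individual signal. We make the effect quantitative and derive guarantees from coherence alone.

Our contributions are the following.

- Theorem 1 gives exact support recovery for a prescribed support under computable conditions, with no rank assumption. On well-conditioned supports it weakens the sparsity and strength conditions of [1], up to constants (Corollary 1).
- Theorem 2 covers every support and every profile of block norms. For comparable norms, spherical directions and $d\gtrsim\log p$, it reaches $s$ of order $1/\mu_B^2$.
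- Theorem 3 shows that the dependence on the profile in Theorem 2 is necessary.

### B. Notation and Organization

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\phi(x)=x/\|x\|$. We use the elementary bound
$$\|\phi(x)-\phi(x')\|\le2\|x-x'\|/\|x\|.\tag{3}$$
The letters $c,C$ denote positive absolute constants that may change from line to line. The smallest and largest group sizes are $d_{\min}$ and $d_{\max}$.

Let $A=X_S^TX_S$ and $B_g=X_g^TX_g$. Let $H_g$ be the matrix $X_g^TX_S$, with its $g$-th block replaced by zero if $g\in S$. Thus $(Ax)_h=B_hx_h+H_hx$ for $h\in S$.

Section II states the results and Section III gives the application. Section IV proves Theorem 1, and Section V proves the other results. Section VI concludes. The auxiliary lemmata are proved in the appendix.

## II. Main Theoretical Results

**Definition 1** ([7], [1]). The inter-block and intra-block coherences are
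$$\mu_B=\max_{g\ne g'}\|X_g^TX_{g'}\|,\qquad\mu_I=\max_g\|B_g-I\|.$$

For $h\in S$, write $\beta_h^*=b_hu_h$ with $b_h>0$ and $\|u_h\|=1$. Our signal model is as follows.

- $M_1$) The support $S$ and the norms $b_h$ are arbitrary and fixed.
- $M_2$) The directions $u_h$ are independent of each other and of $w$, and $-u_h$ has the same law as $u_h$.

Random supports and norms are handled by conditioning on them. In [1] the directions are independent, the entries have median zero, and the proof uses $\mathbb Eu_h=0$. Assumption $M_2$ is somewhat stronger, since it asks for symmetry and independence given the norms. It holds whenever the nonzero blocks are independent and sign-symmetric, and it allows dependence within a block.

The *spread* of a direction is
$$\eta_h=1-\|\mathbb E\,u_hu_h^T\|.$$
It vanishes exactly when $u_h$ is confined to one line. We distinguish two cases.

- In the *general case* only $M_1$ and $M_2$ are assumed, and we set $\Lambda=\max_{h\in S}\lambda_h$.
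- In the *spherical case* each $u_h$ is uniform on its sphere and $d_h\ge2$. Then $\eta_h=1-1/d_h\ge1/2$, and we set $\Lambda=\max_{h\in S}\lambda_h/\sqrt{d_h}$.

**Definition 2.** Let $\tau_h=\lambda_h/b_h$. The *regularized Gram matrix* is
$$M=A+\operatorname{diag}(\eta_h\tau_hI_{d_h})_{h\in S},$$
and $\|x\|_M^2=x^TMx$. Suppose that $M\succ0$, and put $\theta=\max_{g\le G}\|H_gM^{-1/2}\|$. For $Q\subseteq S$, let $\kappa_Q$ be the largest number in $(0,1]$ such that $\|x\|_M^2\ge\kappa_Q\|x_{S\setminus Q}\|^2$ for all $x$. Define
$$\Gamma_Q=\sqrt{|Q|}\,(\mu_B+\theta^2)+\frac{\theta}{\sqrt{\kappa_Q}},\qquad\kappa=\kappa_\emptyset.$$

Very strong groups contribute little curvature, and $Q$ lets us treat them separately. The simplest choice is $Q=\emptyset$. Since $\|H_g\|\le\mu_B\sqrt s$,
$$\Gamma_\emptyset\le\mu_B\sqrt s/\kappa,\qquad\kappa=\min\{1,\lambda_{\min}(M)\}.\tag{4}$$

### A. Main Result

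**Theorem 1.** There is an absolute constant $C_0$ with the following property. Consider (1) under $M_1$ and $M_2$, and let $L\ge\log(2p)$. Assume, for some $Q\subseteq S$, that

1. $\mu_I\le1/2$ and $M\succ0$;
2. $\lambda_g\ge\max\{4\sigma,\ C_0\Lambda\Gamma_Q\}\,(\sqrt{d_g}+\sqrt L)$ for all $g\le G$;
3. $b_h\ge C_0\lambda_h/(\eta_h+\sqrt\kappa)$ for all $h\in S$.

Then, with probability at least $1-3Ge^{-2L}$,

- the solution of (2) is unique and has group-level support $S$, and
- $\|\hat\beta_h-\beta_h^*\|\le4\lambda_h$ for every $h\in S$.

If all spreads are positive, then $M\succ0$ whatever the rank of $X_S$. Condition 2 says that the penalty must exceed both the noise level $\sigma$ and an interference level $\Lambda\Gamma_Q$. No bound on $\|X\|$ is required.

We first compare the theorem with [1] on well-conditioned supports. No spread is needed there.

**Corollary 1.** Assume $M_1$, $M_2$, $\mu_I\le1/2$ and $\lambda_{\min}(A)\ge1/2$. Let $L=\log(pG)$ and $\lambda_g=\lambda\sqrt{d_g}$, where $\lambda\ge4\sigma(1+\sqrt{L/d_{\min}})$. The conclusions of Theorem 1 hold if
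$$s\le\frac{c}{\mu_B^2\,d_{\max}(1+L/d_{\min})}\qquad\text{and}\qquad b_h\ge C\lambda_h\quad(h\in S).$$
In the spherical case the factor $d_{\max}$ can be deleted.

Under the hypotheses of [1], a random support has $\lambda_{\min}(A)\ge1/2$ with probability at least $1-2p^{-4\log2}$ [1, Sec. V-B]. The regularization parameters used there are allowed in Corollary 1. That paper requires
$$s\lesssim\frac{d_{\min}}{d_{\max}^2\mu_B^2\log p},\qquad b_h\gtrsim\lambda\Big(\sum_{g\in S}d_g\Big)^{1/2}\max\Big\{1,\sqrt{\frac{s}{d_{\max}\log p}}\Big\}.$$
Under $M_2$, Corollary 1 therefore contains its main theorem up to the values of the constants.

### B. Arbitrary Supports

Now let all groups have size $d$, and let $\lambda_g=\lambda$. Label the active groups so that $b_1\ge\dots\ge b_s$, and set $b_h=0$ for $h>s$. Given $\mu>0$ and an integer $k$, define
$$\ell_k=\mu^2\sum_{h>k}b_h,\qquad\Xi_k=\Big(\ell_k\,\min_{j\ge0}\,\{j\ell_k+b_{j+1}\}\Big)^{1/2}.\tag{5}$$
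Put $\rho=\sqrt d+\sqrt L$ in the general case, and $\rho=1+\sqrt{L/d}$ in the spherical case.

**Theorem 2.** Let $C_1=25C_0$ and $L\ge\log(2p)$. Assume $M_1$, $M_2$, $\mu_I\le1/2$, $\mu_B\le\mu$, and $\eta_h\ge\eta>0$ for all $h\in S$. Let $k=\lfloor1/(4\mu)\rfloor$. If $s\le(C_1\rho\mu)^{-2}$ and
$$\max\Big\{4\sigma(\sqrt d+\sqrt L),\ \frac{C_1\rho}{\eta}\,\Xi_k\Big\}\ \le\ \lambda\ \le\ \frac{\eta}{C_1}\,b_s,\tag{6}$$
then the conclusions of Theorem 1 hold.

The location of the support does not enter the hypotheses. If $s\le1/(4\mu)$, then $\Xi_k=0$ and the ratios of the norms are unrestricted, as in the deterministic theory. For any $s$, taking $j=0$ gives $\Xi_k\le\mu\sqrt s\,b_1$. So in the spherical case, with $b_1\le Rb_s$, the interval (6) is nonempty once
$$s\le\frac{c}{R^2\mu^2(1+L/d)}\qquad\text{and}\qquad b_s\ge C\sigma(\sqrt d+\sqrt L).$$
For $\mu\asymp\sqrt{d/n}$, $d\ge L$ and bounded $R$, the number $sd$ of nonzero coefficients can be a constant fraction of $n$.

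Some spread is necessary. The $m+1$ unit vertices of a regular simplex in $\mathbb R^m$ have coherence $1/m$ and sum to zero. For $d=1$, no unique minimizer of (2) can use them all, because the objective is locally affine along the null vector. Thus the square root bottleneck is real for the ordinary Lasso on arbitrary supports. After the same dictionary is tensored with $I_2$, Theorem 2 recovers this linearly dependent support, for large $m$, comparable norms and spherical directions.

The next result shows that $\Xi$ is the right measure of interference.

**Theorem 3.** Let $\mu=1/m$ for an integer $m$, let $d\ge1$ and $s\le1/(16\mu^2)$, and fix any $b_1\ge\dots\ge b_s>0$. There is a dictionary with $s+1$ groups of size $d$, $\mu_I=0$ and $\mu_B\le\mu$, together with a support $S$, for which the following holds. Let $\sigma=0$, let the directions satisfy $M_2$, and let
$$\lambda\notin\big(\Xi_{3m}/48,\ b_s\big).$$
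Then, with probability at least $1/11$, no minimizer of (2) both has support $S$ and satisfies $\|\hat\beta_h\|\ge b_h/2$ for all $h\in S$.

The property that fails here follows from the conclusions of Theorem 2, and also from those of [1]. For spherical directions and $d\ge L$, we have $\rho\le2$. The noiseless intervals in Theorems 2 and 3 then agree up to absolute constants, one of which is the constant in the cutoff $k\asymp1/\mu$.

For example, in that setting take $b_h=h^{-\alpha}$ with fixed $0<\alpha<1$. For $6/\mu\le s\le\mu^{-2}$, both cutoffs give $\ell\asymp\mu^2s^{1-\alpha}$ and $\Xi^2\asymp\ell^{(1+2\alpha)/(1+\alpha)}$. As $\mu\to0$, the largest sparsity at which coherence guarantees these conclusions therefore has exact order
$$\mu^{-(2+4\alpha)/(1+3\alpha)}.$$

## III. Application: Structural Anomaly Detection

### A. Approach

In the model of [1], a wavefield is recorded at $N$ pixels over $T$ frames. The dictionary is $X=[\,I_T\otimes\Phi\mid I_T\otimes I_N\,]$, where $\Phi$ is the orthogonal two-dimensional DCT. A *bulk group* consists of one frequency across all frames and has size $T$. A *defect group* consists of a patch of $D$ pixels across all frames and has size $DT$. The active defect groups locate the damage.

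### B. Main Results

**Corollary 2.** Consider this dictionary with $T\ge2$ and spherical directions. Let $L\ge\log(4NT)$ and $R\ge1$, and let $S$ be any set of bulk and defect groups. Assume that

1. $\lambda_g=\lambda\sqrt{d_g}$, with $\lambda\ge4\sigma(1+\sqrt{L/T})$;
2. $s\le cN/\big(DR^2(1+L/T)\big)$;
3. $b_h\ge C\lambda\sqrt T$ on the active bulk groups;
4. $C\lambda\sqrt{DT}\le b_h\le R\lambda\sqrt{DT}$ on the active defect groups.

Then the conclusions of Theorem 1 hold.

The corresponding result in [1] needs a uniformly random support, $s\lesssim N/(TD^3\log(2NT))$, and strengths that grow with $s$. Here, for $T\ge L$ and bounded $R$, a constant fraction of the surface may be damaged in any pattern. The price is the spherical model and an upper bound on the defect amplitudes. The bulk amplitudes have no upper bound.

## IV. Proof of Theorem 1

Write $\epsilon=1/C_0$ and $\Gamma=\Gamma_Q$. We take $\epsilon$ to be a sufficiently small absolute constant, and the constants $C$ in this proof do not depend on it. All lemmata of this section assume the hypotheses of Theorem 1. Those hypotheses give, for $h\in S$,
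$$\tau_h\le2\epsilon,\qquad\sigma\le\Lambda,\qquad\theta\le\Gamma\le\begin{cases}\epsilon/\sqrt L&\text{(general case)},\\ \epsilon\min\{1,\sqrt{d_h/L}\}&\text{(spherical case)}.\end{cases}\tag{7}$$

### A. Overview of Approach

We use a primal-dual witness, as in [17], [18], [1], with the following standard criterion.

**Lemma 1.** Let $\check\beta$ have support $S$ and residual $r=y-X\check\beta$. Suppose that $X_h^Tr=\lambda_h\phi(\check\beta_h)$ for $h\in S$, and that $\|X_g^Tr\|<\lambda_g$ for $g\notin S$. Suppose also that the objective restricted to $S$ has a positive definite Hessian at $\check\beta_S$. Then $\check\beta$ is the unique solution of (2).

*Proof.* The subgradient conditions hold, so $\check\beta$ is a minimizer. All minimizers have the same residual, by strict convexity of the loss. The strict inequalities then force all of them to vanish off $S$. A convex function with a positive definite Hessian at a minimizer has no other minimizer. ∎

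The usual construction of $\check\beta$ inverts $A$, which we cannot do. We show instead that the random lines spanned by the $u_h$ make the Hessian of the whole objective dominate a multiple of $M$. We then truncate the optimality equations so that this bound holds globally. The solution of the truncated equations is an odd function of the directions and the noise, so it has mean zero. Concentration gives strict dual feasibility and shows that the truncation is inactive.

### B. Well-Conditioning of the Hessian

The Hessian of the penalty at $\beta_S^*$ is
$$\Omega=\operatorname{diag}(\Omega_h),\qquad\Omega_h=\tau_h(I-u_hu_h^T).$$
Define the event
$$E_1=\{A+\Omega\succeq M/8\}.$$
It is unchanged when any $u_h$ is replaced by $-u_h$.

**Lemma 2.** $\Pr(E_1)\ge1-e^{-2L}$.

### C. Irrepresentability of the Regularized Sub-Dictionary

Call a block-diagonal matrix $K$, not necessarily symmetric, *admissible* if
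$$\|K\|\le1/4\qquad\text{and}\qquad x^T(A+K)x\ge\|x\|_M^2/32\quad\text{for all }x.$$
Averages and transposes of admissible matrices are admissible. Since $B_h\succeq I/2$, an admissible $K$ satisfies $\|(B_h+K_h)^{-1}\|\le4$.

**Lemma 3.** For every admissible $K$ and every $g\le G$,
$$\|H_g(A+K)^{-1}\|\le128\,\Gamma,\qquad\|H_g(A+K)^{-1}X_S^T\|\le32\,\Gamma.$$

### D. Strict Dual Feasibility Condition

Fix a smooth, concave, nondecreasing function $\vartheta:[0,\infty)\to[0,2]$ that equals $t$ on $[0,1]$ and is constant on $[3,\infty)$. Define
$$\pi_h(x)=4\lambda_h\,\vartheta\big(\|x\|/(4\lambda_h)\big)\,\phi(x),\qquad\pi_h(0)=0.$$
This map is odd, is the identity on the ball of radius $4\lambda_h$, and is bounded by $8\lambda_h$. Its derivative has norm at most $1$ and is $(C/\lambda_h)$-Lipschitz. Moreover, $\langle x,x-\pi_h(x)\rangle\ge0$. Put
$$\psi_h(u_h,x)=\lambda_h\phi\big(b_hu_h+\pi_h(x)\big)+\tau_h\big(x-\pi_h(x)\big),$$
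and let $\psi(u,e)$ have blocks $\psi_h(u_h,e_h)$. The truncated optimality equation is
$$Ae+\psi(u,e)=X_S^Tw.\tag{8}$$

**Lemma 4.** Let $u\in E_1$. The Jacobian $\partial_e\psi(u,e)$ is admissible at every $e$, and its $h$-th block is $(C/\lambda_h)$-Lipschitz in $e_h$. Equation (8) has a unique solution $e=e(u,w)$, and $e(-u,-w)=-e(u,w)$.

Define
$$E_2=E_1\cap\{\|H_ge\|\le\lambda_g/4\ \text{ for all }g\},\qquad E_3=\{\|X_g^Tw\|\le5\lambda_g/8\ \text{ for all }g\}.$$

**Lemma 5.** $\Pr(E_1\setminus E_2)\le Ge^{-2L}$.

### E. Completing the Proof of Theorem 1

We have $\mathbb E\|X_g^Tw\|\le\sigma\sqrt{d_g}$ and $\|X_g\|^2\le3/2$. By Gaussian concentration,
$$\|X_g^Tw\|\le\sigma(\sqrt{d_g}+\sqrt{6L})\le5\lambda_g/8$$
except with probability $e^{-2L}$. Together with Lemmata 2 and 5, this gives $\Pr(E_2\cap E_3)\ge1-3Ge^{-2L}$.

Work on this event. Block $h$ of (8) reads
$$B_he_h+\psi_h(u_h,e_h)=X_h^Tw-H_he.$$
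Taking the inner product with $e_h$ gives
$$\tfrac12\|e_h\|^2-\lambda_h\|e_h\|\le\tfrac78\lambda_h\|e_h\|.$$
Hence $\|e_h\|\le15\lambda_h/4<4\lambda_h<b_h$.

Let $\check\beta_S=\beta_S^*+e$, and let $\check\beta$ vanish off $S$. Its support is exactly $S$. Near $e$ the truncation is inactive, so $\psi$ is the gradient of the penalty. Thus (8) is the optimality condition on $S$, and the restricted Hessian is positive definite by Lemma 4. For $g\notin S$,
$$\|X_g^T(y-X\check\beta)\|=\|X_g^Tw-H_ge\|\le7\lambda_g/8.$$
Lemma 1 completes the proof. ∎

## V. Proofs of Theorems 2 and 3 and the Corollaries

### A. Proof of Theorem 2

Put $s_0=\min\{s,k\}$, $\xi=\ell_k/(\eta\lambda)$ and $\delta=1/(C_1\rho)$. We first bound $\theta$. For a vector $x$ indexed by $S$, let
$$a_0=\sum_{h\le s_0}\|x_h\|,\qquad a_1=\sum_{h>s_0}\|x_h\|,\qquad v=\sum_{h\le s_0}X_hx_h.$$
Since $\|x\|_M^2\ge\eta\lambda\sum_h\|x_h\|^2/b_h$, Cauchy–Schwarz gives $\mu a_1\le\sqrt\xi\,\|x\|_M$.

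Next, $\|v\|^2\ge(\frac12-s_0\mu)\sum_{h\le s_0}\|x_h\|^2$ and $s_0\mu\le1/4$. So $a_0\le2\sqrt{s_0}\,\|v\|$. Also,
$$\|v\|^2\le\langle v,X_Sx\rangle+\mu a_0a_1\le\|v\|\big(\|x\|_M+2\sqrt{s_0}\,\mu a_1\big).$$
It follows that $a_0\le2\sqrt{s_0}\,\|x\|_M+a_1$. These bounds show that $M\succ0$. Since $\|H_gx\|\le\mu(a_0+a_1)$, they also give
$$\theta\le2\mu\sqrt{s_0}+2\sqrt\xi.$$

By hypothesis, $\mu\sqrt s\le\delta$. We choose $Q$ according to the size of $\xi$.

*Suppose that $\xi\le\mu^2s_0$.* Then $\theta\le4\mu\sqrt{s_0}$ and $\theta^2\le4\mu$. Taking $Q=S$ gives $\kappa_Q=1$ and $\Gamma_Q\le9\delta$.

*Suppose that $\xi>\mu^2s_0$.* Then $\theta\le4\sqrt\xi$. Also $\ell_k>0$, so $s>1/(4\mu)$. Let $j\le s$ attain the minimum in (5), and put $t=b_{j+1}/(\eta\lambda)$. By (6),
$$j\xi^2+\xi t\le\delta^2.$$
If $j<s$, then $t\ge1$ and so $\xi\le\delta^2$. If $j=s$, then $\xi\le\delta/\sqrt s\le4\delta\mu\sqrt s\le4\delta^2$. For $Q=\{1,\dots,j\}$ we have $1/\kappa_Q\le\max\{1,t\}$. Therefore
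$$\Gamma_Q\le\mu\sqrt j+16\xi\sqrt j+4\sqrt{\xi\max\{1,t\}}\le25\delta.$$

In both cases $C_0\rho\,\Gamma_Q\le1$. As $\Lambda(\sqrt d+\sqrt L)=\lambda\rho$, Condition 2 of Theorem 1 holds. Condition 3 follows from the upper bound in (6). ∎

### B. Proof of Theorem 3

The active groups are $1,\dots,s$, and the inactive group is $0$. Group $s$ will be orthogonal to all others, so $\hat\beta_s=0$ whenever $\lambda\ge b_s$. Write $\ell=\ell_{3m}$ and $\Xi=\Xi_{3m}$. If $\ell=0$, an orthonormal dictionary proves the claim. We therefore assume $\ell>0$, so that $s>3m$ and $m>48$.

*Choice of $j$.* Let $j$ be the largest integer at most $m-1$ with $b_j\ge j\ell$. Since $\ell\le s\mu^2b_{16}\le b_{16}/16$, we have $j\ge16$. If $j<m-1$, then $\Xi^2\le(2j+1)\ell^2$. If $j=m-1$, then the bound $b_{4m}\le m\ell$ gives $\Xi^2\le5m\ell^2$. In both cases,
$$\Xi\le3\ell\sqrt j.\tag{9}$$

*The dictionary.* We take $X_g=a_g\otimes I_d$ for unit vectors $a_g$. Let $a_0,\dots,a_j$ be orthonormal, and put $f=a_0-\sum_{i=1}^ja_i$. Form the packets
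$$P_i=\{i(m+1)+1,\dots,(i+1)(m+1)\},\qquad i\ge1,\quad(i+1)(m+1)<s,$$
and let $W$ be their union.

For each packet, take vectors $v_h$ that form a regular simplex, with sum zero and squared lengths $1-(j+1)\mu^2$. Place the packets in mutually orthogonal subspaces, all orthogonal to $a_0,\dots,a_j$. Set $a_h=v_h+\mu f$ for $h\in W$. Each remaining $a_h$ is orthogonal to all the others.

Since $(j+1)\mu^2\le\mu$, all inner products of distinct atoms lie in $[-\mu,\mu]$. The last norm in a packet dominates the next $m+1$ norms, so
$$\mu^2\sum_i(m+1)\min_{h\in P_i}b_h\ \ge\ \mu^2\sum_{h>2(m+1)}b_h\ \ge\ \ell.\tag{10}$$

*Optimality conditions.* Say that $u$ *succeeds* if some minimizer has the two properties in the theorem. For such a minimizer, put
$$e=\hat\beta-\beta^*,\qquad z_h=\phi(\hat\beta_h),\qquad\zeta=\mu\sum_{h\in W}e_h,\qquad\omega=\zeta/\lambda+\sum_{i=1}^jz_i.$$
The condition for group $0$ is $\|\zeta\|\le\lambda$. For $1\le i\le j$, the condition is $e_i-\zeta=-\lambda z_i$. Thus $z_i=\phi(b_iu_i+\zeta)$, and (3) gives $\|z_i-u_i\|\le2\lambda/b_j$. For $h\in W$, the condition is
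$$\sum_{h'\in W}\langle v_h,v_{h'}\rangle e_{h'}+\mu\lambda\omega=-\lambda z_h.\tag{11}$$
In particular, the average of $z_h$ over each packet is $-\mu\omega$.

*Comparison of two signals.* Obtain $u'$ from $u$ by negating $u_1,\dots,u_j$. Suppose that both succeed, and let $\Delta$ denote the difference between corresponding quantities. The signal on $W$ is unchanged, so for $h\in W$,
$$\langle\Delta e_h,\Delta z_h\rangle=\tfrac12\big(\|\hat\beta_h\|+\|\hat\beta_h'\|\big)\|\Delta z_h\|^2\ge\tfrac12b_h\|\Delta z_h\|^2.$$
By the packet averages and (10), the sum of these terms over $W$ is at least $\ell\|\Delta\omega\|^2/2$.

For an upper bound, take differences in (11), pair with $\Delta e_h$ and sum. The Gram matrix of the $v_h$ is positive semidefinite, so
$$\sum_{h\in W}\langle\Delta e_h,\Delta z_h\rangle\le-\langle\Delta\zeta,\Delta\omega\rangle\le2\lambda\|\Delta\omega\|.$$
Hence $\|\Delta\omega\|\le4\lambda/\ell$.

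Let $U=\sum_{i=1}^ju_i$. The definition of $\omega$ gives $\|\Delta\omega\|\ge2\|U\|-2-4j\lambda/b_j$. If $\lambda\le\Xi/48$, then (9) and $j\ge16$ yield
$$\|U\|\le1+4\lambda/\ell\le1+\sqrt j/4\le\sqrt j/2.$$

Finally, $\mathbb E\|U\|^2=j$ and $\mathbb E\|U\|^4\le3j^2$. The Paley–Zygmund inequality gives $\Pr(\|U\|>\sqrt j/2)\ge3/16$. On that event at least one of $u,u'$ fails. They have the same law, so the failure probability is at least $3/32>1/11$. ∎

### C. Proofs of Corollaries 1 and 2

In Corollary 1 we have $\kappa\ge1/2$, so (4) gives $\Gamma_\emptyset\le2\mu_B\sqrt s$. Also $\Lambda\le\lambda\sqrt{d_{\max}}$ in the general case, and $\Lambda=\lambda$ in the spherical case. The conditions of Theorem 1 follow by substitution.

In Corollary 2 the entries of $\Phi$ are at most $2/\sqrt N$ in absolute value. Hence $\mu_I=0$ and $\mu_B\le2\sqrt{D/N}$, as in [1]. Split $x$ into its bulk part $x'$ and its defect part $x''$. Each basis is orthonormal, so
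$$\|x\|_M^2\ge(\|x'\|-\|x''\|)^2+\frac{\|x''\|^2}{2R}\ge\frac{\|x\|^2}{6R}.$$
The last step uses $\|x\|^2\le2(\|x'\|-\|x''\|)^2+3\|x''\|^2$. Thus $\Gamma_\emptyset\le12R\sqrt{sD/N}$. Since $\Lambda=\lambda$ and $\eta_h\ge1/2$, Theorem 1 applies. ∎

## VI. Discussion and Conclusions

For the group Lasso, randomness in the block directions can replace randomness in the support. The matrix that controls recovery is the Gram matrix plus the curvature of the penalty, and it can be positive definite when the Gram matrix is singular. The curvature of a block decreases with its norm. This is why the amplitude profile enters through (5).

The constants are not optimized. Theorem 3 concerns the group Lasso rather than all estimators, and it treats support recovery together with a constant-factor bound on the estimated norms. We have not shown that the factor $\rho$, or the dependence on $\eta$, is optimal.

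## VII. Appendix

We use four standard facts. Below, $\gamma$ is a standard Gaussian vector, independent of the other variables.

**(F1)** Let the $u_h$ be independent and uniform on spheres, with $d_h\ge2$. If $f$ is an $a$-Lipschitz function of $((\sqrt{d_h}u_h)_h,\gamma)$, then $\Pr(f-\mathbb Ef>t)\le2e^{-ct^2/a^2}$. This follows from the tensorized logarithmic Sobolev inequality [19, Ch. 5].

**(F2)** Let $\chi$ be uniform on $\{\pm1\}^s$, and let $\chi^h$ be $\chi$ with its $h$-th sign reversed. Suppose that $f(\chi,\gamma)$ is $a$-Lipschitz in $\gamma$, and that $\sum_h(f(\chi,\gamma)-f(\chi^h,\gamma))_+^2\le a^2$ everywhere. Then the same tail bound holds. This follows from [20, Thm. 5.3] for fixed $\gamma$, and Gaussian concentration for $\mathbb E_\chi f$.

**(F3)** Let $Z_i\succeq0$ be independent $r\times r$ matrices with $\|Z_i\|\le R$ and $\sum_i\mathbb EZ_i\succeq I$. Then $\sum_iZ_i\succeq I/2$ except with probability $re^{-1/(8R)}$ [21, Thm. 1.1].

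**(F4)** Let $Z_i\succeq0$ be independent $r\times r$ matrices with $\mathbb Ee^{tZ_i}\preceq I+at\,\mathbb EZ_i$ for some $a,t>0$. Then
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le a\Big\|\sum_i\mathbb EZ_i\Big\|+\frac{\log r}{t}.$$
This follows from Jensen's inequality and the bound $\mathbb E\operatorname{tr}e^{t\sum_iZ_i}\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{tZ_i})$ [21, Lemma 3.4].

### A. A Bound for Spherical Columns

A direct matrix Chernoff bound would lose a logarithm for large groups. The next lemma avoids this loss. It uses decoupling by a random bipartition, as in [5].

**Lemma 6.** For $h\in S$, let $W_h\in\mathbb R^{d_h\times r}$, where $d_h\ge2$ and $r\le p$. Suppose that
$$\sum_hW_h^TW_h\preceq I,\qquad\|W_h\|^2\le\epsilon^2\min\{1,d_h/L\}.$$
Let $Y$ have columns $W_h^Tu_h$, with independent uniform $u_h$. If $\epsilon$ is a sufficiently small absolute constant, then $\|Y\|^2\le3/4$ except with probability $e^{-2L}$.

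*Proof.* For $u$ uniform on the sphere of $\mathbb R^d$ and any matrix $F$,
$$\mathbb Ee^{t\|Fu\|^2}\le e^{2t\|F\|_F^2/d}\qquad\text{whenever }t\ge0\text{ and }t\|F\|^2\le d/4.\tag{12}$$
Indeed, by Jensen's inequality, replacing $u$ by an $\mathcal N(0,I/d)$ vector increases the left side. The Gaussian integral is then bounded using $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

Note that $\|Y\|\le1$ always. Give column $h$ the level $j(h)=\lfloor\log_2d_h\rfloor$, and fix an integer $j_0$. Let $Y'$ contain the columns of level below $j_0$, and let $Y''$ contain the rest. Then $\|Y\|^2\le\|Y'\|^2+\|Y''\|^2$.

*Small groups.* The matrix $Y'Y'^T$ has mean at most $I/2$. Its rank-one summands have norm at most $R_0=\epsilon^22^{j_0}/L$. By convexity, (F4) applies with $t=1/(4R_0)$ and $a=4(e^{1/4}-1)$. It gives
$$\mathbb E\|Y'\|^2\le0.57+4\epsilon^22^{j_0}.$$

*Large groups.* The diagonal entries of $Y''^TY''$ are at most $\epsilon^2$. Its off-diagonal part is four times the average, over uniformly random sets $J$ of columns, of its restriction to $J\times J^c$.

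Fix $J$, and let $N$ be the part of this restriction consisting of entries $(g,h)$ with $j(g)\le j(h)$. The transpose of the remaining part has the same form, with $J$ and $J^c$ exchanged and a strict inequality. The estimate below applies to it as well.

Condition on $(u_h)_{h\in J^c}$. Let $Y_j$ be $Y''$ with all columns set to zero except those in $J^c$ of level at least $j$. The rows of $N$ are the independent vectors $n_g=Y_{j(g)}^TW_g^Tu_g$, for $g\in J$. Their covariances $\Sigma_g$ satisfy
$$\sum_g\Sigma_g\preceq\sum_{j\ge j_0}2^{-j}Y_j^TY_j\preceq2^{1-j_0}I.$$
Let $R=\max_g\operatorname{tr}\Sigma_g$. If $R=0$ then $N=0$, so assume $R>0$ and put $t=1/(8R)$. We have $\mathbb E\langle n_g,x\rangle^4\le3(x^T\Sigma_gx)^2$. With (12) and Cauchy–Schwarz, this yields
$$\mathbb Ee^{tn_gn_g^T}\preceq I+t\,\mathbb E\big[e^{t\|n_g\|^2}n_gn_g^T\big]\preceq I+3t\Sigma_g.$$
By (F4), the conditional mean of $\|N\|^2$ is at most $6\cdot2^{-j_0}+8RL$.

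It remains to bound $\mathbb ER$. We have
$$\operatorname{tr}\Sigma_g=\frac1{d_g}\sum_{h\in J^c,\ j(h)\ge j(g)}\|W_gW_h^Tu_h\|^2.$$
In this sum $d_h\ge d_g/2$, and
$$\frac{\|W_gW_h^T\|^2}{d_g}\le\frac{\epsilon^4d_h}{L^2},\qquad\sum_h\|W_gW_h^T\|_F^2\le\|W_g\|_F^2\le\frac{\epsilon^2d_g^2}{L}.$$
For $t'=L^2/(4\epsilon^4)$, independence and (12) give $\mathbb Ee^{t'\operatorname{tr}\Sigma_g}\le e^{4t'\epsilon^2/L}$. Hence
$$\mathbb ER\le4\epsilon^2/L+(\log s)/t'\le8\epsilon^2/L.$$
Altogether,
$$\mathbb E\|Y''\|^2\le\epsilon^2+8\big(6\cdot2^{-j_0}+64\epsilon^2\big)^{1/2}.$$

*Concentration.* Choose $j_0$ large and then $\epsilon$ small, so that $\mathbb E\|Y\|^2\le0.64$. Then $\mathbb E\|Y\|\le0.8<\sqrt{3/4}$. The function $\|Y\|$ is $(\epsilon/\sqrt L)$-Lipschitz in $(\sqrt{d_h}u_h)_h$, so (F1) finishes the proof. ∎

### B. Proof of Lemma 2

Let the columns of $V$ be an orthogonal basis of eigenvectors of $M$ for the eigenvalues below $1/4$, scaled so that $V^TMV=I$. Then $MV=V\Theta$ with $\|\Theta\|\le1/4$. Block row $h$ of this identity is
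$$(B_h+\eta_h\tau_hI)V_h+H_hV=V_h\Theta.$$
Since $\|H_hV\|\le\theta$, we get $\frac12\|V_h\|\le\theta+\frac14\|V_h\|$. Hence $\|V_h\|\le4\theta$. We claim that, except with probability $e^{-2L}$,
$$V^T(A+\Omega)V\succeq I/4.\tag{13}$$
This is vacuous if $V$ has no columns.

*General case.* The left side of (13) is $V^TAV+\sum_hV_h^T\Omega_hV_h$. Its mean is at least $I$, because $\mathbb E\Omega_h\succeq\eta_h\tau_hI$. By (7), each random summand has norm at most $16\epsilon^2/L$. The deterministic term can be divided into equal pieces that are also this small. By (F3), the failure probability is at most $pe^{-L/(128\epsilon^2)}\le e^{-2L}$.

*Spherical case.* Put
$$F=V^T\big(A+\operatorname{diag}(\tau_hI)\big)V\succeq I,\qquad W_h=\sqrt{\tau_h}\,V_hF^{-1/2}.$$
Then $\sum_hW_h^TW_h\preceq I$ and $\|W_h\|\le4\sqrt{\tau_h}\,\theta\le\theta$. By (7), Lemma 6 applies. It gives
$$V^T(A+\Omega)V=F^{1/2}(I-YY^T)F^{1/2}\succeq I/4.$$

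*From (13) to $E_1$.* Write $x=x'+x''$, with $x'$ in the range of $V$ and $x''$ orthogonal to that range. Then $x'^TMx''=0$ and $\|x''\|\le2\|x''\|_M$. Put $a^2=x'^T(A+\Omega)x'$, so that $\|x'\|_M\le2a$ by (13).

Let $\tau=\max_h\tau_h$ and $\bar\Omega=M-A$. Both $\Omega$ and $\bar\Omega$ are positive semidefinite with norm at most $\tau$. Cauchy–Schwarz for each of them gives
$$|x'^T(A+\Omega)x''|=|x'^T(\Omega-\bar\Omega)x''|\le6\sqrt\tau\,a\,\|x''\|_M.$$
Also $x''^T(A+\Omega)x''\ge(1-4\tau)\|x''\|_M^2$. For small $\epsilon$, it follows that
$$x^T(A+\Omega)x\ge\tfrac12\big(a^2+\|x''\|_M^2\big)\ge\tfrac18\|x\|_M^2.\qquad∎$$

### C. Proof of Lemma 3

Let $v$ be a unit vector, and put $q=(A+K^T)^{-1}H_g^Tv$. Admissibility gives
$$\|q\|_M^2/32\le\langle H_gq,v\rangle\le\theta\|q\|_M.$$
Thus $\|X_Sq\|\le\|q\|_M\le32\theta$, which proves the second bound.

The same estimate gives $\|q_{S\setminus Q}\|\le32\theta/\sqrt{\kappa_Q}$. For $h\in Q$, we use the block equation
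$$(B_h+K_h^T)q_h=(H_g^Tv)_h-H_hq.$$
It gives $\|q_h\|\le4(\mu_B+32\theta^2)$. Therefore $\|q\|\le128\Gamma$. ∎

### D. Proof of Lemma 4

By (7), $\|\pi_h\|\le8\lambda_h\le b_h/2$. On the ball of radius $b_h/2$ about $b_hu_h$, the derivative
$$\phi'(v)=\big(I-\phi(v)\phi(v)^T\big)/\|v\|$$
has norm at most $2/b_h$ and is $(C/b_h^2)$-Lipschitz. By the chain rule, $K_h=\partial_x\psi_h$ is $(C/\lambda_h)$-Lipschitz, and
$$\big\|K_h-\tau_h(I-u_hu_h^T\pi_h')\big\|\le C\tau_h^2.$$
In particular, $\|K_h\|\le1/4$. For any $v$,
$$v^T(I-u_hu_h^T\pi_h')v\ge\|v\|^2-|\langle u_h,v\rangle|\,\|v\|\ge\tfrac12\big(\|v\|^2-\langle u_h,v\rangle^2\big).$$
Hence $v^TK_hv\ge\frac12v^T\Omega_hv-C\tau_h^2\|v\|^2$.

Condition 3 says that $\tau_h\le\epsilon(\eta_h+\sqrt\kappa)$. Multiplying by $\tau_h$ and using $2\epsilon\tau_h\sqrt\kappa\le\tau_h^2+\epsilon^2\kappa$ gives $\tau_h^2\le2\epsilon\eta_h\tau_h+\epsilon^2\kappa$. So $\sum_h\tau_h^2\|x_h\|^2\le3\epsilon\|x\|_M^2$. On $E_1$ we conclude that
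$$x^T(A+K)x\ge\big(\tfrac1{16}-C\epsilon\big)\|x\|_M^2\ge\tfrac1{32}\|x\|_M^2.$$

The map $e\mapsto Ae+\psi(u,e)$ is therefore continuous and strongly monotone, hence bijective. Oddness of the solution follows from uniqueness and from $\psi(-u,-e)=-\psi(u,e)$. ∎

### E. Proof of Lemma 5

Write $w=\sigma\gamma$ and $F_g=H_ge$. By Condition 2 and a union bound, it suffices to prove, for each $g$, that
$$\Pr\Big(E_1\cap\big\{\|F_g\|>C\Lambda\Gamma(\sqrt{d_g}+\sqrt L)\big\}\Big)\le e^{-2L}.\tag{14}$$

Let $u,u'\in E_1$, and let $e=e(u,w)$ and $e'=e(u',w')$. Subtracting the two instances of (8) gives
$$(A+\bar K)(e'-e)=X_S^T(w'-w)+\psi(u,e')-\psi(u',e').\tag{15}$$
Here $\bar K=\int_0^1\partial_e\psi(u,e+t(e'-e))\,dt$ is admissible by Lemma 4. By (3),
$$\|\psi_h(u_h,x)-\psi_h(u_h',x)\|\le4\lambda_h\|u_h-u_h'\|.$$
Lemma 3 and $\sigma\le\Lambda$ now give
$$\|H_g(e'-e)\|\le C\Gamma\Big(\Lambda^2\|\gamma'-\gamma\|^2+\sum_h\lambda_h^2\|u_h'-u_h\|^2\Big)^{1/2}.\tag{16}$$

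*1) Spherical case.* By (16), $F_g$ is $C\Lambda\Gamma$-Lipschitz in $((\sqrt{d_h}u_h)_h,\gamma)$ on the set where $E_1$ holds. Kirszbraun's theorem extends it to the whole Euclidean space with the same Lipschitz constant. The set is symmetric and $F_g$ is odd on it, so the odd part $\tilde F_g$ of the extension is again an extension.

Each coordinate of $\tilde F_g$ has mean zero and, by (F1), variance at most $C\Lambda^2\Gamma^2$. Thus $\mathbb E\|\tilde F_g\|\le C\Lambda\Gamma\sqrt{d_g}$. Applying (F1) to $\|\tilde F_g\|$ proves (14).

*2) General case.* Write $u_h=\chi_h\tilde u_h$, where $\tilde u$ has the law of $u$ and $\chi$ is an independent vector of uniform signs. The event $E_1$ depends only on $\tilde u$. Condition on some $\tilde u\in E_1$.

A Lipschitz bound alone does not give concentration on the discrete cube, so we estimate all the sign changes together. Fix $(\chi,\gamma)$, and let $\Delta$ be the matrix with columns
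$$\Delta^h=e(\chi^h,\gamma)-e(\chi,\gamma).$$
Let $\iota_h$ be the inclusion of block $h$. By (15),
$$(A+K^h)\Delta^h=\iota_hz_h,\qquad\|z_h\|\le2\lambda_h,\tag{17}$$
where $K^h$ is the corresponding admissible average of Jacobians.

We first bound the columns of $\Delta$. Put $v=(B_h+K_h^h)^{-1}z_h$, so that $\|v\|\le8\lambda_h$. Then
$$\Delta^h=\iota_hv-(A+K^h)^{-1}H_h^Tv.$$
Lemma 3, applied to the transpose of $K^h$, gives
$$\|\Delta^h\|\le8\lambda_h(1+128\Gamma)\le9\Lambda.\tag{18}$$

We next bound the rows. Let $K$ be the Jacobian at $e(\chi,\gamma)$, and put $Z=(A+K)\Delta$. For $i\ne h$, block $i$ of (17) gives $\|\Delta_i^h\|\le4\|H_i\Delta^h\|$. The matrix $H_i\Delta=H_i(A+K)^{-1}Z$ has $d_i$ rows. Lemma 3 and Condition 2 therefore yield
$$\sum_{h\ne i}\|\Delta_i^h\|^2\le16d_i\|H_i\Delta\|^2\le Cd_i\Gamma^2\|Z\|^2\le\frac{C\epsilon^2\lambda_i^2}{\Lambda^2}\|Z\|^2.\tag{19}$$

These two bounds control $Z$. Its $h$-th column is $\iota_hz_h-(K^h-K)\Delta^h$. The diagonal blocks have norm at most $2\Lambda+\frac12\cdot9\Lambda\le7\Lambda$. By the Lipschitz bound in Lemma 4, an off-diagonal block $(i,h)$ has norm at most $C\|\Delta_i^h\|^2/\lambda_i$.

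Let $Z^\circ$ be the off-diagonal part of $Z$, and let $a\in\mathbb R^s$ be a unit vector. By Cauchy–Schwarz, (19) and (18),
$$\begin{aligned}\|Z^\circ a\|^2&\le C\sum_i\frac1{\lambda_i^2}\Big(\sum_{h\ne i}\|\Delta_i^h\|^2\Big)\Big(\sum_ha_h^2\|\Delta_i^h\|^2\Big)\\&\le\frac{C\epsilon^2\|Z\|^2}{\Lambda^2}\sum_ha_h^2\|\Delta^h\|^2\le C\epsilon^2\|Z\|^2.\end{aligned}$$
Hence $\|Z\|\le7\Lambda+C\epsilon\|Z\|$, and so $\|Z\|\le14\Lambda$. By Lemma 3, $\|H_g\Delta\|\le C\Lambda\Gamma$. This means that, at every $(\chi,\gamma)$ and for every unit vector $x$,
$$\sum_h\big\langle x,\ F_g(\chi,\gamma)-F_g(\chi^h,\gamma)\big\rangle^2\le C\Lambda^2\Gamma^2.\tag{20}$$

By (16) and (20), fact (F2) applies with $a=C\Lambda\Gamma$ to each coordinate of $F_g$ and to its negative. These coordinates have mean zero by oddness, so $\mathbb E\|F_g\|\le C\Lambda\Gamma\sqrt{d_g}$. Taking $x=\phi(F_g(\chi,\gamma))$ in (20), wherever $F_g\ne0$, shows that (F2) also applies to $\|F_g\|$. This proves (14). ∎
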